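# Spurious Curvature in Subspace-Constrained Quadratic Matrix Factorization: Threshold and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace-constrained quadratic matrix factorization never has a larger optimal loss than principal component analysis (PCA). This paper asks when its loss is strictly smaller on data that have no curvature. Without regularization this always happens, even with infinitely many samples, because a quadratic graph can fold into parallel sheets that quantize the noise. We show that a finite regularization parameter removes the effect completely. For Gaussian data and latent dimension $d\ge2$, PCA becomes an exact global minimizer at a threshold between $2r/(\pi-2r)$ and $15r/2$, where $r$ is the ratio of the $(d+1)$-th to the $d$-th covariance eigenvalue. Neither bound depends on any dimension. With one normal direction, the threshold is $(2/\pi+o(1))r$ as $r\to0$. The upper bound extends to arbitrary flat signals in Gaussian noise and has a finite-sample version. The main tool is a dimension-free Gaussian inequality for polynomial maps.

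## 1. Introduction

Quadratic factorization models describe data that lie near a curved manifold. Zhai and Li [1] proposed the function class

$$
\mathcal F=\{f(\tau)=c+U\tau+V\mathcal A(\tau,\tau):\ U^TU=I_d,\ V^TV=I_s,\ U^TV=0\},
$$

where $f:\mathbb R^d\to\mathbb R^D$, $1\le s\le D-d$, and $\mathcal A$ is a symmetric bilinear map into $\mathbb R^s$. Given samples $x^{(1)},\dots,x^{(n)}$, they minimize

$$
\ell_\lambda(f,\Phi)=\sum_{i=1}^n\Big(\|x^{(i)}-f(\tau^{(i)})\|^2+\lambda\|\mathcal A(\tau^{(i)},\tau^{(i)})\|^2\Big)
$$

over $f\in\mathcal F$ and $\Phi=[\tau^{(1)},\dots,\tau^{(n)}]$. The case $\lambda=0$ is subspace-constrained quadratic matrix factorization (SQMF), and $\lambda>0$ gives its regularized version (RSQMF).

Proposition 1 of [1] shows that both models fit at least as well as PCA, and the experiments there measure the improvement. We ask whether the improvement survives when there is no curvature to find, and how large $\lambda$ must be to eliminate it.

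We first study the population loss

$$
\mathcal L_\lambda(f)=\mathbb E\min_{\tau\in\mathbb R^d}\Big(\|x-f(\tau)\|^2+\lambda\|\mathcal A(\tau,\tau)\|^2\Big)
$$

under the model $x=\xi+\epsilon$. The signal $\xi$ is square-integrable and independent of $\epsilon\sim\mathcal N(0,\Sigma)$. In a suitable orthonormal basis, $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_D^2)$ with $\sigma_1\ge\dots\ge\sigma_D>0$. Put

$$
\mathcal P=\operatorname{span}(e_1,\dots,e_d),\qquad \mathcal L_*=\sum_{j>d}\sigma_j^2,\qquad r=\frac{\sigma_{d+1}^2}{\sigma_d^2}.
$$

We call the data *flat* if $\xi$ lies in a fixed translate of $\mathcal P$. This includes every nondegenerate Gaussian distribution, by taking $\xi$ constant. It also includes every square-integrable signal on a $d$-plane observed in white noise, for which $r=1$. On flat data, $\mathcal P$ is a leading principal subspace and the PCA loss equals $\mathcal L_*$.

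Our object of study is the threshold

$$
\lambda^*=\inf\{\lambda\ge0:\ \mathcal L_\lambda(f)\ge\mathcal L_*\text{ for all }f\in\mathcal F\text{ when }\xi=0\}.
$$

Even its finiteness needs proof. The penalty sees $\mathcal A$ only at the latent coordinates, and these are chosen after the noise is observed. A model can therefore have arbitrarily large curvature and a small penalty.

The paper makes four contributions. First, it determines $\lambda^*$ up to absolute constants for every covariance and all $d\ge2$, $s$ and $D$. Second, it bounds the spurious improvement of SQMF, and shows that for small $r$ any improvement requires a direction of $U$ nearly perpendicular to the data plane. Third, it finds the exact leading constant of $\lambda^*$ for $s=1$. Finally, it proves a finite-sample bound with no boundedness assumption on the parameters.

### 1.1 Related works

#### 1.1.1 Matrix Factorization

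**Linear decoders.** PCA is optimal among models with a linear decoder; see Baldi and Hornik [5]. Shevchenko et al. [6] determine limits for two-layer autoencoders with a nonlinear encoder on Gaussian data. Their decoder is also linear, so it cannot fold.

**Quadratic decoders.** Quadratic matrix factorization is due to Zhai, Chen and Sun [2], and the subspace constraint was added in [1]. Both papers use regularization against overfitting. The later works [3, 4] adapt the loss to non-Gaussian noise. We know of no earlier result that gives a value of $\lambda$ at which overfitting provably stops.

#### 1.1.2 Manifold Fitting/Learning

The closest predecessor is the theorem of Duchamp and Stuetzle [7] that planar principal curves are saddle points of the expected squared distance. It is a local statement about unrestricted perturbations of a curve. Our results concern global minima over $\mathcal F$ in any dimension. The degeneration of fitted conics into parallel lines is classical [8], and Section 2.2 builds on it.

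Covering-number and tube-volume bounds [9, 10, 11] also limit how much noise an algebraic set can fit. They carry dimension-dependent factors, whereas exact optimality of PCA requires an inequality that is an equality for a plane. Lemma 1 has this property. Its proof combines two known ideas: the Hermite expansion of the Gaussian kernel [12], and the dimension count for polynomials on a variety that is used with Christoffel functions [13].

### 1.2 Paper Organization

Section 2 states the population results, and Section 3 treats finite samples. Section 4 gives applications, and Section 5 lists what remains open. The longer proofs are collected in the Appendix.

### 1.3 Notation

| Symbol | Description |
|---|---|
| $K$ | The constant $15/2$ |
| $C$ | An absolute constant, which may change between occurrences |
| $x',\ x''$ | The first $d$ and last $D-d$ coordinates of a vector, or rows of a matrix |
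| $\gamma(U)$ | The largest principal angle between the range of $U$ and $\mathcal P$ |

Unmarked norms are Euclidean or Frobenius norms. A *quadratic map* is a polynomial map of degree at most two.

An *optimal code* $T=T(x)$ is a measurable minimizer in the definition of $\mathcal L_\lambda(f)$. It exists because the objective is continuous and coercive in $\tau$. Comparison with $\tau=0$ gives $\|T\|^2+\|\mathcal A(T,T)\|^2\le4\|x-c\|^2$, so $T$ and $\mathcal A(T,T)$ are square-integrable.

## 2. Subspace-Constrained Quadratic Matrix Factorization on Flat Data

### 2.1 Solution Properties

The regularized loss is a weighted average of a quadratic fit and a linear fit that share their latent coordinates.

**Proposition 1.**

(a) *Let $f_{\rm lin}(\tau)=c+U\tau$ and $f_\lambda(\tau)=c+U\tau+(1+\lambda)V\mathcal A(\tau,\tau)$. Then*

$$
(1+\lambda)\big(\|x-f(\tau)\|^2+\lambda\|\mathcal A(\tau,\tau)\|^2\big)=\|x-f_\lambda(\tau)\|^2+\lambda\|x-f_{\rm lin}(\tau)\|^2. \tag{1}
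$$

(b) *Fix $U,V,\mathcal A$. A lower bound on $\mathcal L_\lambda(f)$ that holds for all $c$ when $\xi=0$ holds for every signal $\xi$.*

*Proof.* For (a), expand the squares and use $V^TV=I_s$. For (b), condition on $\xi$ and replace $c$ by $c-\xi$. ∎

### 2.2 Folded Models

A narrow parabola with a distant vertex looks like two parallel lines. If these run on either side of a noisy line, each observation chooses the nearer one, and the fit absorbs a fraction $2/\pi$ of the noise variance. The following construction does this in $k$ directions. For $\lambda>0$ it uses one further latent coordinate as an approximate constant, which keeps the penalty bounded.

**Proposition 2.** *Let the data be flat. Suppose that $k\le\min(d-1,s)$, or that $\lambda=0$ and $k\le\min(d,s)$. Then*

$$
\inf_{f\in\mathcal F}\mathcal L_\lambda(f)\le\mathcal L_*-\sum_{j=1}^k\Big(\frac2\pi\sigma_{d+j}^2-\frac{\lambda}{1+\lambda}\operatorname{Var}(x_{d+1-j})\Big).
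$$

*Proof.* Center the data and put $\mu_j=\mathbb E|x_{d+j}|=\sqrt{2/\pi}\,\sigma_{d+j}$. Write $\tau=(u,v)\in\mathbb R^{d-k}\times\mathbb R^k$, and take

$$
U=[e_1,\dots,e_{d-k},e_{d+1},\dots,e_{d+k}].
$$

Let the $j$-th column of $V$ be $e_{d+1-j}$ for $j\le k$ and $e_{d+j}$ for $j>k$. Set $\mathcal A_j=0$ for $j>k$.

Suppose first that $k\le d-1$. For large $M$, take

$$
c=-M^2e_1,\qquad \mathcal A_j(\tau,\tau)=M\Big(\frac{v_j^2}{\mu_j^2}-\frac{u_1^2}{M^4}\Big)\quad(j\le k).
$$

For fixed $x$ and sufficiently large $M$, choose

$$
u=(x_1+M^2,x_2,\dots,x_{d-k}),\qquad v_j=\mu_j\operatorname{sign}(x_{d+j})\sqrt{1+\frac{x_{d+1-j}}{(1+\lambda)M}},
$$

with $\operatorname{sign}(0)=1$. Then $\mathcal A_j(\tau,\tau)\to x_{d+1-j}/(1+\lambda)$ as $M\to\infty$, and the loss at this $\tau$ tends to

$$
\sum_{j=1}^k\Big(\frac{\lambda}{1+\lambda}x_{d+1-j}^2+(|x_{d+j}|-\mu_j)^2\Big)+\sum_{j>d+k}x_j^2 .
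$$

The mean of this expression is the claimed bound. The alternative choice $u=(M^2,0,\dots,0)$, $v=\mu$ bounds the minimal loss by $(\|x\|+\|\mu\|)^2$ for every $M$. The reverse Fatou lemma therefore applies.

If $\lambda=0$, take instead $c=-M\sum_{j\le k}e_{d+1-j}$ and $\mathcal A_j(\tau,\tau)=Mv_j^2/\mu_j^2$. The choice $u=(x_1,\dots,x_{d-k})$ with the same $v$ gives the same limit. Domination follows from $u=0$, $v=\mu$. ∎

### 2.3 Theoretical Properties

To rule out all competitors of PCA, we need to know how much independent noise a polynomial can fit when its argument may be moved at a quadratic cost.

**Lemma 1.** *Let $X\in\mathbb R^k$ and $Y\in\mathbb R^N$ be independent standard Gaussian vectors. Let $F:\mathbb R^k\times\mathbb R^m\to\mathbb R^N$ be a polynomial map of degree at most $p$ in $t\in\mathbb R^k$ and at most $q$ in $\theta\in\mathbb R^m$. Choose $z,w,v\in(0,1)$ with $w\le z^pv^q$, and put $\kappa=\frac{z(1+w)}{w(1-z)^2}$. Then*

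$$
\mathbb E\exp\Big(\frac{w}{1+w}\sup_{t,\theta}\big[\|Y\|^2-\|Y-F(t,\theta)\|^2-\kappa\|X-t\|^2\big]\Big)\le(1-v)^{-m}.
$$

Appendix A contains the proof. When $\theta$ is absent we take $m=q=0$. The right side is then $1$, and equality holds for $F=0$.

For quadratic maps we use $z=3/10$, $w=4/45$ and $v=\sqrt{80/81}$. These values give

$$
\kappa=K,\qquad \frac{w}{1+w}=\frac4{49},\qquad w=z^2v^2,\qquad (1-v)^{-1}\le162. \tag{2}
$$

**Corollary 1.** *Let $g=(X,Y)\in\mathbb R^d\times\mathbb R^{D-d}$ be standard Gaussian, and let $T$ be any random vector in $\mathbb R^d$ on the same probability space. Let $F$ and $h$ be quadratic maps into $\mathbb R^{D-d}$ and $\mathbb R^D$, and let $l$ be an affine map into $\mathbb R^D$. If $T$, $F(T)$ and $h(T)$ are square-integrable, then*

(a) $\ \mathbb E\big[2\langle Y,F(T)\rangle-\|F(T)\|^2\big]\le K\,\mathbb E\|X-T\|^2$;

(b) $\ \mathbb E\|g-h(T)\|^2+K\,\mathbb E\|g-l(T)\|^2\ge(1+K)(D-d)$;

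(c) $\ \mathbb E\|g-h(T)\|^2\ge D-5d\log2$.

*Proof.* Part (a) follows from Lemma 1 with $m=0$, the values (2), and Jensen's inequality.

For (b), continuity allows us to assume that $l$ is injective. After a rotation of $\mathbb R^D$ and an affine change of $T$, we have $l(t)=(t,b)$. The left side is at least

$$
\mathbb E\|Y-h''(T)\|^2+K\,\mathbb E\|X-T\|^2+K\,\mathbb E\|Y-b\|^2.
$$

The first two terms sum to at least $D-d$ by (a), and the third is at least $K(D-d)$.

For (c), apply Lemma 1 with $g$ in the role of $Y$, $F(t,\theta)=h(\theta)$, $p=0$, $q=2$, $v=1/2$ and $w=1/4$. Then use Jensen's inequality. ∎

We can now state the main result.

**Theorem 1.**

(a) *If $\lambda\ge\frac{15}{2}r$, then $\mathcal L_\lambda(f)\ge\mathcal L_*$ for every $f\in\mathcal F$ and every signal $\xi$. In particular, PCA is a global minimizer of $\mathcal L_\lambda$ on flat data. If the data are flat and $\lambda>\frac{15}2r$, every global minimizer has $\mathcal A=0$.*

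(b) *For every $d\ge2$, $s$, $D$ and $\Sigma$,*

$$
\frac{2r}{\pi-2r}\ \le\ \lambda^*\ \le\ \frac{15}{2}\,r .
$$

Part (a) also covers curved signals: the regularized loss never falls below the noise floor $\mathcal L_*$. The next theorem describes the unregularized model.

**Theorem 2.**

(a) *On flat data,*

$$
\frac2\pi\sum_{j=1}^{\min(d,s)}\sigma_{d+j}^2\ \le\ \mathcal L_*-\inf_{f\in\mathcal F}\mathcal L_0(f)\ \le\ \min\Big(s,\frac{5d}2\Big)\sigma_{d+1}^2 .
$$

(b) *For any signal and any $\lambda\ge0$, if $\mathcal L_\lambda(f)<\mathcal L_*$, then*

$$
\sin\gamma(U)>\frac{1-Kr}{1+Kr}.
$$

In white noise of variance $\sigma^2$, the spurious improvement is therefore of order $\min(d,s)\sigma^2$, and the folds of Proposition 2 attain this order. Part (b) shows that their geometry is forced when $r$ is small, since every model below the noise floor has $\gamma(U)=\pi/2-O(\sqrt r)$.

With one normal direction, the folds give the exact leading constant.

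**Theorem 3.** *Let $s=1$ and $d\ge2$. Then $\lambda^*=(2/\pi+o(1))\,r$ as $r\to0$, uniformly in $d$, $D$ and $\Sigma$.*

Theorems 1–3 are proved in Appendices B–D.

## 3. Finite-Sample Properties

With finitely many samples, $f$ also adapts to the noise. For $n\ge2$ independent copies of $x$, let $\ell_{\rm PCA}$ be the least sum of squared distances to an affine $d$-plane, and put

$$
\Delta_n(\lambda)=\ell_{\rm PCA}-\inf_{f,\Phi}\ell_\lambda(f,\Phi)\ge0 .
$$

**Theorem 4.**

(a) *If the data are flat and $\lambda\ge\frac{15}2r$, then*

$$
\mathbb E\,\Delta_n(\lambda)\le C\sigma_{d+1}^2\Big(d\sqrt{nD}+dD\log n+s(D+d^2)\Big).
$$

(b) *If $\xi$ is constant and $\lambda<\lambda^*$, then $\liminf_{n\to\infty}\Delta_n(\lambda)/n>0$ almost surely.*

The bound in (a) does not depend on the size of the signal, and the infimum places no restriction on $c$, $\mathcal A$ or $\Phi$. Appendix E gives the proof.

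## 4. Applications

### 4.1 Choosing the Regularization Parameter

In white Gaussian noise, $\lambda=7.5$ excludes spurious improvement at every noise level and for every flat signal. For $d\ge2$, no value below $2/(\pi-2)\approx1.75$ has this property.

If the signal is also Gaussian, it can be absorbed into $\Sigma$. Then $r$ is the noise variance divided by the total variance in the weakest signal direction. The update for $\mathcal A$ in [1] shrinks the regression coefficients by $1/(1+\lambda)$, so the choice $\lambda=7.5r$ causes a relative shrinkage of only $O(r)$ in that step.

### 4.2 Interpreting Reconstruction Errors

An improvement over PCA is not by itself evidence of curvature. By Theorem 2(a), a Gaussian distribution with the same covariance as the data already allows an improvement of $2/\pi$ times the sum of the next $\min(d,s)$ eigenvalues. Holding out data does not remove this effect, because $\mathcal L_0(f)$ is itself the expected held-out projection error. A similar warning for principal curves appears in [7].

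### 4.3 Distance to Algebraic Sets

Lemma 1 also gives a geometric bound that is free of the ambient dimension.

**Corollary 2.** *Let $F:\mathbb R^k\to\mathbb R^N$ have degree at most $p$, where $p\ge2$. Let $Z$ be the set of zeros of $F$ at which its Jacobian has rank $N$, and assume $Z\neq\emptyset$. For a standard Gaussian $X\in\mathbb R^k$,*

$$
\mathbb E\operatorname{dist}(X,Z)^2\ge\frac{N}{4p^2}.
$$

*Proof.* Take $z=1-1/p$ and $w=z^p$, so that $\kappa=p^2(z^{1-p}+z)\le(e+1)p^2\le4p^2$. For every $M>0$, Lemma 1 and Jensen's inequality give

$$
\mathbb E\inf_t\big(\|Y-MF(t)\|^2+\kappa\|X-t\|^2\big)\ge N .
$$

For each $t_0\in Z$, the implicit function theorem gives points $t_M\to t_0$ with $MF(t_M)=Y$ for large $M$. The upper limit of the infimum is thus at most $\kappa\operatorname{dist}(X,Z)^2$. The infimum is dominated by its value at one fixed point of $Z$, so the reverse Fatou lemma finishes the proof. ∎

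The order $N/p^2$ is optimal. To see this, restrict each of $N$ coordinates to the points of a $p$-level Gaussian quantizer, whose mean squared error is $O(p^{-2})$ [15].

## 5. Conclusion

A fixed amount of regularization, proportional to the eigenvalue ratio $r$, makes PCA an exact global minimizer of the population RSQMF loss on flat data. For Gaussian data with $d\ge2$, this amount is also necessary up to an absolute constant.

Several limitations remain. The two bounds in Theorem 1(b) differ by a factor of less than $12$, and we close the gap only for $s=1$ and $r\to0$. For $d=1$ we prove no matching lower bound. The results concern global optima, so they do not say whether alternating minimization reaches a folded model.

Two extensions seem worth pursuing. One is to non-Gaussian noise, as in [3, 4]. The other is to decide whether a well-spread non-Gaussian signal, such as the uniform distribution on a ball, allows $\lambda$ to be proportional to the noise-to-signal ratio with a dimension-free constant.

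## Appendix A. Proof of Lemma 1

Let $h_\alpha$ denote the orthonormal Hermite polynomials for the standard Gaussian measure. We use their generating function and Mehler's formula:

$$
\sum_\beta h_\beta(y)\frac{u^\beta}{\sqrt{\beta!}}=e^{\langle y,u\rangle-\|u\|^2/2},
$$

$$
M(x,t):=\sum_\alpha z^{|\alpha|}h_\alpha(x)h_\alpha(t)=(1-z^2)^{-k/2}\exp\frac{2z\langle x,t\rangle-z^2(\|x\|^2+\|t\|^2)}{2(1-z^2)} .
$$

The second identity implies

$$
\frac{M(x,t)^2}{M(t,t)}=M(x,x)\exp\Big(-\frac{z}{1-z^2}\|x-t\|^2\Big). \tag{3}
$$

**Step 1: bounding the supremum by a projection.** For $i=(\alpha,\beta)\in\mathbb N_0^k\times\mathbb N_0^N$, define

$$
\omega_i=z^{|\alpha|}w^{|\beta|},\qquad \zeta_i=\sqrt{\omega_i}\,h_\alpha(X)h_\beta(Y),\qquad \varphi_i(t,\theta)=z^{|\alpha|/2}h_\alpha(t)\frac{F(t,\theta)^\beta}{\sqrt{\beta!}} .
$$

Both $\zeta$ and $\varphi(t,\theta)$ belong to $\ell^2$. Writing $F=F(t,\theta)$, we have

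$$
\|\varphi(t,\theta)\|^2=M(t,t)e^{\|F\|^2},\qquad \langle\zeta,\varphi(t,\theta)\rangle=M(X,t)\,e^{\sqrt w\langle Y,F\rangle-w\|F\|^2/2}.
$$

Let $P$ be the orthogonal projection of $\ell^2$ onto the closed span of all the vectors $\varphi(t,\theta)$. This projection is deterministic. The Cauchy–Schwarz inequality gives $\|P\zeta\|^2\ge\langle\zeta,\varphi\rangle^2/\|\varphi\|^2$ for every $(t,\theta)$. By (3),

$$
\|P\zeta\|^2\ge M(X,X)\sup_{t,\theta}\exp\Big(2\sqrt w\langle Y,F\rangle-(1+w)\|F\|^2-\frac{z\|X-t\|^2}{1-z^2}\Big). \tag{4}
$$

**Step 2: counting monomials.** We have $\mathbb E\zeta_i\zeta_j=\omega_i\delta_{ij}$ and $\sum_i\omega_i<\infty$. Hence

$$
\mathbb E\|P\zeta\|^2=\sum_i\omega_iP_{ii}=\int_0^\infty\sum_{i\in J_u}P_{ii}\,du,\qquad J_u=\{i:\omega_i>u\}.
$$

Each $J_u$ is finite. The $J_u\times J_u$ block of $P$ has eigenvalues in $[0,1]$, so its trace is at most its rank. Its range lies in the span of the vectors $(\varphi_i(t,\theta))_{i\in J_u}$. The dimension of that span equals the dimension of the space of polynomials spanned by $\{\varphi_i:i\in J_u\}$.

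Every monomial $t^\mu\theta^\nu$ that occurs in $\varphi_i$ satisfies $|\mu|\le|\alpha|+p|\beta|$ and $|\nu|\le q|\beta|$. Therefore

$$
z^{|\mu|}v^{|\nu|}\ge z^{|\alpha|}(z^pv^q)^{|\beta|}\ge\omega_i .
$$

The dimension in question is thus at most $\#\{(\mu,\nu):z^{|\mu|}v^{|\nu|}>u\}$. Integrating over $u$ gives

$$
\mathbb E\|P\zeta\|^2\le\sum_{\mu,\nu}z^{|\mu|}v^{|\nu|}=(1-z)^{-k}(1-v)^{-m}. \tag{5}
$$

**Step 3: removing the dimension.** Put $\rho^2=(1+z)/(1-z)$. The function

$$
(1-z)^kM(x,x)=\rho^{-k}e^{z\|x\|^2/(1+z)}
$$

is the density of $\mathcal N(0,\rho^2I_k)$ with respect to $\mathcal N(0,I_k)$. Thus (4) and (5) yield

$$
\mathbb E\sup_{t,\theta}\exp\Big(2\sqrt w\langle Y,F\rangle-(1+w)\|F\|^2-\frac{z\|\rho X-t\|^2}{1-z^2}\Big)\le(1-v)^{-m}.
$$

Apply this to the map $\frac{\sqrt w}{1+w}F(t/\rho,\theta)$ and substitute $\rho t$ for $t$. Since $\frac{z\rho^2}{1-z^2}=\frac{w}{1+w}\kappa$, the lemma follows. ∎

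## Appendix B. Proof of Theorem 1

**Step 1: whitening.** Let $\mathcal H=L^2$. For $y\in\mathcal H^D$, write $\|y\|_{\mathcal H}^2=\sum_j\|y_j\|_{\mathcal H}^2$. Let $y=\Sigma^{-1/2}x$, and let an orthogonal projection $\Pi$ of $\mathcal H$ act coordinatewise. For every $\nu\in[\sigma_{d+1}^2,\sigma_d^2]$,

$$
\begin{aligned}
\|x-\Pi x\|_{\mathcal H}^2-\|x''\|_{\mathcal H}^2
&=\sum_{j\le d}\sigma_j^2\|y_j-\Pi y_j\|_{\mathcal H}^2-\sum_{j>d}\sigma_j^2\|\Pi y_j\|_{\mathcal H}^2\\
&\ge\nu\big(\|y-\Pi y\|_{\mathcal H}^2-\|y''\|_{\mathcal H}^2\big).
\end{aligned} \tag{6}
$$

Take $\lambda=Kr$ and an optimal code $T$. Let $\Pi_1$ project onto the span of $1$ and the coordinates of $T$. Let $\Pi_2$ project onto the span of these and the coordinates of $\mathcal A(T,T)$. By (1),

$$
(1+\lambda)\mathcal L_\lambda(f)\ge\|x-\Pi_2x\|_{\mathcal H}^2+\lambda\|x-\Pi_1x\|_{\mathcal H}^2 .
$$

Apply (6) to $\Pi_2$ with $\nu=\sigma_{d+1}^2$, and to $\Pi_1$ with $\nu=\sigma_d^2$. Since $\lambda\sigma_d^2=K\sigma_{d+1}^2$, we obtain

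$$
(1+\lambda)\big(\mathcal L_\lambda(f)-\|x''\|_{\mathcal H}^2\big)\ge\sigma_{d+1}^2\Big(\|y-h(T)\|_{\mathcal H}^2+K\|y-l(T)\|_{\mathcal H}^2-(1+K)\|y''\|_{\mathcal H}^2\Big). \tag{7}
$$

Here $l(T)=\Pi_1y$ and $h(T)=\Pi_2y$. The map $l$ is affine, and $h$ is an affine map plus a linear image of $\mathcal A(\tau,\tau)$.

**Step 2: optimality.** If $\xi=0$, then $y$ is standard Gaussian and $\|x''\|_{\mathcal H}^2=\mathcal L_*$. Corollary 1(b) shows that the right side of (7) is nonnegative. Monotonicity in $\lambda$ and Proposition 1(b) extend the bound $\mathcal L_\lambda(f)\ge\mathcal L_*$ to all $\lambda\ge Kr$ and all signals.

**Step 3: the minimizers.** Let the data be flat, let $\lambda>Kr$, and suppose $\mathcal L_\lambda(f)=\mathcal L_*$. An optimal code satisfies

$$
\mathcal L_\lambda(f)\ge\mathcal L_{Kr}(f)+(\lambda-Kr)\,\mathbb E\|\mathcal A(T,T)\|^2,
$$

so $\mathcal A(T,T)=0$ almost surely. Consequently

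$$
\mathcal L_*=\mathbb E\|(I-UU^T)(x-c)\|^2+\mathbb E\|U^T(x-c)-T\|^2 .
$$

The first term is at least $\mathcal L_*$, so $T=U^T(x-c)$. This vector has a density, which forces $\mathcal A=0$.

**Step 4: the lower bound.** For $d\ge2$ and $\xi=0$, use Proposition 2 with $k=1$. It gives a loss below $\mathcal L_*$ whenever $\lambda/(1+\lambda)<2r/\pi$, that is, whenever $\lambda<2r/(\pi-2r)$. ∎

## Appendix C. Proof of Theorem 2

The left inequality in (a) is Proposition 2. For the other assertions, Proposition 1(b) lets us assume $\xi=0$. Write $g=\Sigma^{-1/2}x=(X,Y)$.

**Part (a).** Let $T$ be an optimal code for $\lambda=0$, and define $\Pi_2$ as above. By (6),

$$
\mathcal L_*-\mathcal L_0(f)\le\sigma_{d+1}^2\big(\mathbb E\|\Pi_2g\|^2-d\big).
$$

The coordinates of $g$ are orthonormal and orthogonal to $1$, so Bessel's inequality gives $\mathbb E\|\Pi_2g\|^2\le d+s$. Corollary 1(c) gives $\mathbb E\|\Pi_2g\|^2\le5d\log2<7d/2$.

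**Part (b).** Put $a=\sin\gamma(U)$ and suppose that $(1-a)/(1+a)\ge Kr$. It suffices to prove $\mathcal L_0(f)\ge\mathcal L_*$.

Since $a<1$, the block $U'$ is invertible. The matrix $B=(U')^{-T}(U'')^T$ satisfies $\|B\|_{\rm op}^2=a^2/(1-a^2)$. The identity $U^Tf(\tau)=U^Tc+\tau$ shows that

$$
t:=f'(\tau)+Bf''(\tau)=(U')^{-T}(U^Tc+\tau)
$$

is an invertible affine function of $\tau$. Hence $f''$ is a quadratic map of $t$.

For $a>0$, the inequality $\|u+b\|^2\ge(1-a)\|u\|^2-\frac{1-a}{a}\|b\|^2$ gives

$$
\|x'-f'\|^2\ge(1-a)\|x'-t\|^2-\frac{a}{1+a}\|f''\|^2 .
$$

This also holds for $a=0$, when $B=0$. Adding $\|x''-f''\|^2-\|x''\|^2$ and writing $F=f''/(1+a)$, we get

$$
\frac{\|x-f\|^2-\|x''\|^2}{1+a}\ge Kr\|x'-t\|^2-2\langle x'',F\rangle+\|F\|^2 .
$$

Set $\tilde t_j=t_j/\sigma_j$ and $\tilde F_j=\sigma_{d+j}F_j/\sigma_{d+1}^2$. The right side is at least

$$
\sigma_{d+1}^2\big(K\|X-\tilde t\|^2-2\langle Y,\tilde F\rangle+\|\tilde F\|^2\big).
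$$

At an optimal code, this has nonnegative mean by Corollary 1(a). ∎

## Appendix D. Proof of Theorem 3

We use two published facts.

- If $q$ is a polynomial of degree at most two, $X$ is standard Gaussian in any dimension, and $\mathbb Eq(X)^2=1$, then $\mathbb P(|q(X)|\le\eta)\le C\sqrt\eta$ [14].
- If $Y_0$ is a standard normal variable, then $\mathbb E\min_{j=1,2}(Y_0-a_j)^2\ge1-2/\pi$ for all real $a_1,a_2$ [15].

Take $\xi=0$ and write $\Sigma^{-1/2}x=(X,Y)$. We first prove that, uniformly over $f\in\mathcal F$,

$$
\mathcal L_0(f)\ge\mathcal L_*-(2/\pi+o(1))\,\sigma_{d+1}^2 . \tag{8}
$$

Consider any sequence of instances and models with $r\to0$ and $\mathcal L_0(f)<\mathcal L_*$. The dimensions may vary along the sequence.

**Step 1: reduction to one variable.** Let $T$ be an optimal code. Let $\mathcal S\subset L^2$ be spanned by the centered versions of $T_1,\dots,T_d,\mathcal A(T,T)$, and let $\Pi$ project onto $\mathcal S$. Put

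$$
\hat X=\Pi X,\qquad \delta=\mathbb E\|X-\hat X\|^2,\qquad b=\mathbb E\|\Pi Y\|^2 .
$$

Then

$$
0<\mathcal L_*-\mathcal L_0(f)\le\sigma_{d+1}^2b-\sigma_d^2\delta .
$$

Bessel's inequality gives $d-\delta+b\le d+1$. Hence $\delta<r(1+\delta)$, so $\delta\to0$. It remains to show that $\limsup b\le2/\pi$.

Once $\delta<1$, the coordinates of $\hat X$ span a $d$-dimensional space $\mathcal S_0$. By Bessel's inequality, the projection of $Y$ onto $\mathcal S_0$ has squared norm at most $\delta$. If $\mathcal S=\mathcal S_0$, then $b\le\delta$, so we may discard these terms of the sequence.

Otherwise, let $W$ be a unit vector of $\mathcal S$ orthogonal to $\mathcal S_0$, and put $\beta=\|\mathbb E[WY]\|\le1$. There is a standard normal linear function $Y_0$ of $Y$ with $\mathbb E[WY_0]=\beta$. Thus

$$
b\le\delta+\beta^2,\qquad \mathbb E(Y_0-\beta W)^2=1-\beta^2 .
$$

**Step 2: given $X$, the variable $W$ is nearly two-valued.** Both $(\hat X,W)$ and the centered version of $(T,\mathcal A(T,T))$ are bases of $\mathcal S$. Therefore $(T,\mathcal A(T,T))$ is an invertible affine function of $(\hat X,W)$. It follows that $Q(\hat X,W)=0$ for some nonzero polynomial

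$$
Q(u,w)=q_0(u)+q_1(u)w+q_2(u)w^2
$$

of degree at most two. Normalize it so that $\max_j\mathbb Eq_j(X)^2=1$.

The Hermite expansion gives $\mathbb E\|\nabla q_j(X)\|^2\le2$ and $\|\nabla^2q_j\|^2\le2$. By Taylor's formula,

$$
\mathbb E|q_j(\hat X)-q_j(X)|\le\sqrt{2\delta}+\delta .
$$

Since $\mathbb EW^2=1$, we get $Q(X,W)\to0$ in probability. By [14], this remains true after we divide $Q(X,\cdot)$ by the norm of its coefficient vector.

Compactness and Hurwitz's theorem give the following fact. For all $R,\eta>0$ there is an $\eta'>0$ such that a univariate polynomial of degree at most two, with unit coefficient vector and absolute value at most $\eta'$ at a point of $[-R,R]$, has a complex root within $\eta$ of that point.

Let $a_1(X),a_2(X)$ be the real parts of the roots of $Q(X,\cdot)$, with $0$ in place of any missing root. We conclude that $\min_j|W-a_j(X)|\to0$ in probability.

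**Step 3: comparison with a quantizer.** Let $[\,\cdot\,]_R$ denote clipping to $[-R,R]$. Since $Y_0$ is independent of $X$, for fixed $R$ we have

$$
\begin{aligned}
1-\frac2\pi&\le\mathbb E\min_j\big(Y_0-[\beta a_j(X)]_R\big)^2\\
&\le\mathbb E\big(Y_0-[\beta W]_R\big)^2+o(1)\\
&\le1-\beta^2+4\,\mathbb E\big[Y_0^2\mathbf 1_{|Y_0|>R}\big]+o(1).
\end{aligned}
$$

The second line uses Step 2 and the boundedness of the clipped variables. The third holds because clipping cannot increase the distance to a point of $[-R,R]$. Letting $R\to\infty$ gives $\limsup\beta^2\le2/\pi$, which proves (8).

**Step 4: the threshold.** Suppose $\mathcal L_\lambda(f)<\mathcal L_*$. Theorem 2(b) gives $\sin^2\gamma(U)=1-O(r)$. For any code $T$,

$$
\mathbb E\|x-f_{\rm lin}(T)\|^2\ge\operatorname{tr}\big((I-UU^T)\Sigma\big)\ge\mathcal L_*+(\sigma_d^2-\sigma_{d+1}^2)\|U''\|^2 ,
$$

and $\|U''\|^2\ge\sin^2\gamma(U)$. Combine this with (1), and apply (8) to $f_\lambda\in\mathcal F$. The result is

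$$
0>\lambda\sigma_d^2(1-O(r))-(2/\pi+o(1))\,\sigma_{d+1}^2 .
$$

Hence $\lambda^*\le(2/\pi+o(1))r$. Theorem 1(b) supplies the matching lower bound. ∎

## Appendix E. Proof of Theorem 4

For (b), fix $f$ with $\mathcal L_\lambda(f)<\mathcal L_*$. The strong law gives $n^{-1}\min_\Phi\ell_\lambda(f,\Phi)\to\mathcal L_\lambda(f)$ and $\ell_{\rm PCA}/n\to\mathcal L_*$.

For (a), monotonicity lets us take $\lambda=Kr$. Translate the data so that the signals lie in $\mathcal P$, and condition on the signals. Write $\Sigma^{-1/2}x^{(i)}=\eta^{(i)}+g^{(i)}$ with $\eta^{(i)}\in\mathcal P$. The matrix $G=[g^{(1)},\dots,g^{(n)}]$ is standard Gaussian.

**Step 1: whitening.** The derivation of (7) applies to $\mathcal H=\mathbb R^n$ and any $\Phi$, with $\ell_\lambda$ in place of $\mathcal L_\lambda$. Moreover, $\ell_{\rm PCA}\le\|x''\|_{\mathcal H}^2$. Hence

$$
\Delta_n(\lambda)\le\sigma_{d+1}^2\sup\big((1+K)\|G''\|^2-S\big)_+,\qquad S=\|G-H\|^2+K\|G-L\|^2. \tag{9}
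$$

The columns of $H$ and $L$ are $h(\tau^{(i)})-\eta^{(i)}$ and $l(\tau^{(i)})-\eta^{(i)}$. The supremum runs over $\Phi$, affine maps $l$, and maps $h$ that are affine plus a linear image of $s$ quadratic forms.

By continuity and a linear change of $\tau$, we may assume $l(\tau)=b+W\tau$ with $W^TW=I_d$. We may also assume $S\le(1+K)\|G\|^2$, since otherwise the positive part vanishes.

**Step 2: discretizing the plane.** The matrices $W$ have a $1/n$-net $\mathcal W$ in operator norm, consisting of matrices with orthonormal columns, with $|\mathcal W|\le(3n)^{dD}$. Choose $W_0\in\mathcal W$ within $1/n$ of $W$, and put $O=I+(W_0-W)W^T$. Then $OW=W_0$ and $\|O-I\|_{\rm op}\le1/n$.

Let $S_O=\|G-OH\|^2+K\|G-OL\|^2$. The identity $G-OH=O(G-H)+(I-O)G$, and its analogue for $L$, give $\sqrt{S_O}\le\sqrt S+\frac2n\sqrt{1+K}\,\|G\|$. Therefore

$$
S\ge S_O-8(1+K)\|G\|^2/n. \tag{10}
$$

**Step 3: applying Lemma 1.** For each $W_0$, fix an orthogonal completion $[W_0,W_1]$. The matrices $X=W_0^TG$ and $Y=W_1^TG$ are independent and standard Gaussian. With $t=W_0^TOL$,

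$$
S_O\ge\|Y-W_1^TOH\|^2+K\|X-t\|^2+K\|Y-W_1^TOL\|^2 . \tag{11}
$$

The columns of $t$ are $t^{(i)}=\tau^{(i)}+W_0^TO(b-\eta^{(i)})$. Thus $\tau^{(i)}$ is an affine function of $(t^{(i)},\eta^{(i)})\in\mathbb R^{2d}$, and this function is the same for all $i$. The columns of $W_1^TOH$ therefore have the form

$$
B_1(1,t^{(i)},\eta^{(i)})+B_2\,Q(t^{(i)},\eta^{(i)}),
$$

where $B_1,B_2$ are matrices and $Q:\mathbb R^{2d}\to\mathbb R^s$ is quadratic. Collect their coefficients into $\theta\in\mathbb R^m$, where

$$
m\le D(2d+1+s)+s\binom{2d+2}{2}.
$$

Then $W_1^TOH=F(t,\theta)$ for one fixed polynomial map $F$, of degree at most two in $t$ and at most two in $\theta$. By Lemma 1 and (2), the nonnegative variable

$$
Z_1=\sup_{t,\theta}\big[\|Y\|^2-\|Y-F(t,\theta)\|^2-K\|X-t\|^2\big]
$$

satisfies $\mathbb Ee^{4Z_1/49}\le162^m$.

The columns of $W_1^TOL$ are $W_1^TO(b-\eta^{(i)})$. Its rows thus lie in a fixed subspace of $\mathbb R^n$ of dimension at most $d+1$. Hence $\|Y-W_1^TOL\|^2\ge\|Y\|^2-Z_2$, where $Z_2$ is the squared norm of the projection of the rows of $Y$ onto this subspace. This chi-squared variable satisfies $\mathbb Ee^{Z_2/4}\le2^{D(d+1)/2}$.

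Inequality (11) now gives

$$
S_O\ge(1+K)\|Y\|^2-Z_1-KZ_2. \tag{12}
$$

**Step 4: taking expectations.** We have

$$
\|G''\|^2-\|Y\|^2=\|X\|^2-\|G'\|^2\le d\|G\|_{\rm op}^2-\|G'\|^2,
$$

and the last expression is nonnegative. By (10) and (12), the supremum in (9) is at most

$$
(1+K)\Big(d\|G\|_{\rm op}^2-\|G'\|^2+\frac{8\|G\|^2}{n}\Big)+\max_{W_0\in\mathcal W}(Z_1+KZ_2).
$$

The standard bounds $\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt D$ [16] and $\operatorname{Var}\|G\|_{\rm op}\le1$ (the Gaussian Poincaré inequality) show that the first term has mean at most $C(d\sqrt{nD}+dD)$. Jensen's inequality and the two exponential moment bounds show that the second has mean at most $C(m+dD+\log|\mathcal W|)$. Both bounds are independent of the signals, which proves (a). ∎

## References

1. Z. Zhai and X. Li. Subspace-constrained quadratic matrix factorization: algorithm and applications. arXiv:2411.04717, 2024.
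2. Z. Zhai, H. Chen and Q. Sun. Quadratic matrix factorization with applications to manifold learning. arXiv:2301.12965, 2023.
3. Z. Zhai and X. Li. Robust subspace-constrained quadratic models for low-dimensional structure learning. arXiv:2605.20300, 2026.
4. Z. Zhai, Z. Liang and S. Guo. Shape-adaptive subspace-constrained quadratic matrix factorization. arXiv:2611.11313, 2026.
5. P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks* 2, 1989.
6. A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. arXiv:2212.13468.
7. T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *Annals of Statistics* 24:1511–1520, 1996.
8. N. Chernov, Q. Huang and H. Ma. Does the best-fitting curve always exist? *ISRN Probability and Statistics*, 2012.
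9. M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. *Proceedings of the AMS* 143, 2015.
10. S. Basu and A. Lerario. Hausdorff approximations and volume of tubes of singular algebraic sets. *Mathematische Annalen* 387, 2023.
11. Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
12. H. Zhu, C. K. I. Williams, R. Rohwer and M. Morciniec. Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*, Springer, 1998.
13. E. Pauwels, M. Putinar and J.-B. Lasserre. Data analysis from empirical moments and the Christoffel function. *Foundations of Computational Mathematics* 21, 2021.
14. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 2001.
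15. S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
16. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
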